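# A Short Proof of Convergence for LoRA in Matrix Factorization: Gradient Flow Near an Invariant Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Adaptation (LoRA) starts training next to a saddle point of a non-convex loss, which makes its convergence hard to establish even in simple models. For a rank-one fine-tuning task in matrix factorization (MF), Xu et al. (2025) showed that gradient flow (GF) from initialization scale $\alpha$ reduces the loss to a positive power of $\alpha$ in time of order $\log(1/\alpha)$. Their proof follows the alignment and imbalance of the LoRA weights through three stages. We give a short, self-contained proof with a single stage. We expand the loss around an invariant subspace and integrate three scalar estimates up to one stopping time. The argument also strengthens the theorem: the final loss is at most of order $\alpha^2$, the constant in the training time is absolute, and the two relevant pre-trained singular values may be equal.

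## 1 INTRODUCTION

LoRA (Hu et al., 2022) fine-tunes a model by freezing each weight matrix $W_i$ and training a low-rank correction $B_iA_i$. The factor $B_i$ starts at zero and $A_i$ starts at random. When the random entries are small, training begins near a saddle point, and a convergence proof must follow the weights from there to a neighborhood of a global minimizer.

Xu et al. (2025) carried out such an analysis for a product $W_2W_1$ whose target changes by a rank-one matrix. Their main theorem guarantees a loss of at most $2\alpha^{c_3}$ after logarithmic time, provided that the singular values of $W_1$ and $W_2$ in the direction of the change are different. The proof has an early alignment stage, a saddle escape stage and a local convergence stage, supported by eleven technical lemmas. Much of it is spent carrying estimates from one stage to the next.

**Contributions.** We prove this theorem using only elementary calculus.

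1. We reduce the dynamics to three scalars: one signal strength for each layer, and the distance to an invariant subspace. Three potentials then control the trajectory, each by one computation that holds from initialization until the loss is small. The proof needs no angle estimates, no singular vector perturbation theory and no division into phases.
2. We obtain a stronger conclusion. The loss falls to order $\alpha^2$ or below, and the threshold on $\alpha$ is inverse polynomial in the problem parameters. No constant depends on the gap between the two singular values, which may be zero.

### 1.1 Related Work

**Theory of LoRA.** Zeng and Lee (2024) study which models LoRA can express, and Jang et al. (2024) study its landscape in the kernel regime. Zhang et al. (2025) prove that the adapters align with singular subspaces of the initial gradient. Mu and Klabjan (2025) give rates of convergence to stationarity. Rushka and Klabjan (2026) solve GF for a single adapter, either with a trace-squared loss or with spectral initialization. For the two-adapter theorem considered here, the only earlier proof we know is that of Xu et al. (2025). Our signal directions are the ones they identified, and our noiseless dynamics are the balanced case of the scalar system in their Section 4.

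**MF with Small Initialization.** Splitting the weights into a growing signal and a small noise is a standard method (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Jiang et al., 2023). We take the use of the half-sum and half-difference of two factors from Ye and Du (2021). Li et al. (2021) and Kumar and Haupt (2025) instead compare GF with a single limiting trajectory, with an error exponent that deteriorates as a spectral gap closes. We compare it with a subspace containing the escape directions of both layers, so no gap is needed.

**Scalar Dynamics and Conservation Laws.** Two of our potentials adapt known ideas. One is the log-odds variable that linearizes the logistic dynamics of Saxe et al. (2014). The other is the conserved imbalance between layers (Saxe et al., 2014; Du et al., 2018), with logarithmic terms added to account for the frozen weights. Our proofs invoke no result from any of these papers.

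### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a tuple of matrices, $\|\cdot\|^2$ is the sum of their squared Frobenius norms. A dot denotes a time derivative.

## 2 PRELIMINARIES

Fix pre-trained weights $W_2\in\mathbb R^{m\times h}$ and $W_1\in\mathbb R^{h\times n}$, a target $Y_{\rm ft}\in\mathbb R^{m\times n}$, and a LoRA rank $r\ge1$. The loss is

$$L(\theta)=\tfrac12\big\|Y_{\rm ft}-(W_2+B_2A_2)(W_1+B_1A_1)\big\|_F^2,\qquad \theta=(A_1,B_1,A_2,B_2),$$

where $A_1\in\mathbb R^{r\times n}$, $B_1\in\mathbb R^{h\times r}$, $A_2\in\mathbb R^{r\times h}$ and $B_2\in\mathbb R^{m\times r}$.

**Gradient Flow.** The weights follow $\dot\theta=-\nabla L(\theta)$, and we write $L(t)=L(\theta(t))$. Since $\dot L=-\|\dot\theta\|^2$, the loss is non-increasing and $\|\theta(t)-\theta(0)\|\le\sqrt{tL(0)}$. In particular, the solution exists for all $t\ge0$.

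**Initialization.** We set $B_i(0)=0$ and $A_i(0)=\alpha G_i$, where $G_1,G_2$ have independent standard Gaussian entries.

**Assumption 2.1.** *There are unit vectors $u,g,v$, a number $\sigma>0$, and numbers $s_1,s_2\ge0$ with $s:=\max(s_1,s_2)>0$, such that*

$$Y_{\rm ft}=W_2W_1+\sigma uv^\top,\qquad W_1v=s_1g,\quad W_1^\top g=s_1v,\quad W_2g=s_2u,\quad W_2^\top u=s_2g.$$

Assumptions 2.1 and 2.2 of Xu et al. (2025) imply this in the rank-one setting of their main theorem. In their notation, $s_i=\sigma_{W_i}$ and $\delta_w=s_1/s_2$. They also require $\delta_w\neq1$, which we do not.

### 2.1 Challenges in the Analysis

**Leaving the Saddle Point.** The linearization at the origin stops being accurate before the loss becomes small. We therefore expand around a subspace that contains both the origin and a global minimizer. The trajectory remains within a distance of order $\alpha$ of this subspace until the loss is small, so one expansion suffices.

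**Interaction Between the Layers.** Either adapter can contribute to the update, and the two compete for the same residual. Moreover, the quartic term $B_2A_2B_1A_1$ can push the weights away from the subspace. We control each of these effects with one potential.

## 3 LEARNING DYNAMICS UNDER SMALL INITIALIZATION

We first state the theorem, and then the two lemmas on which it rests.

### 3.1 Main Theorem

**Notation.** We collect the sizes of the problem and of the Gaussian draw in one number,

$$M=\max\Big\{2,\ \|W_1\|,\ \|W_2\|,\ \sigma,\ \frac1\sigma,\ \frac1s,\ \|G_1\|_F+\|G_2\|_F,\ \frac1{\|G_1v\|},\ \frac1{\|G_2g\|}\Big\}.\tag{1}$$

It does not depend on $\alpha$ and is finite almost surely.

**Theorem 3.1.** *There is an absolute constant $C\ge3$ with the following property. Under Assumption 2.1, for every LoRA rank $r\ge 1$ and every $0<\alpha\le\alpha^*:=M^{-C}$,*

$$L(t)\le M^C\alpha^2\le\alpha\qquad\text{for all }t\ge T:=\frac{4\log(1/\alpha)}{\sigma s}.$$

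The proof is in Appendix A.

**Comparison with the Original Theorem.** For $\delta_w<1$, Theorem 3.1 of Xu et al. (2025) provides constants $c_1,c_2,c_3,\alpha^*$ such that, for $\alpha\le\alpha^*$, the loss is at most $2\alpha^{c_3}$ at time

$$\frac{c_1\log(1/\alpha)}{\sigma\sigma_{W_2}}+\frac{c_2\log(L(0)/\alpha)}{\sigma\sigma_{W_2}}.$$

For $\delta_w>1$, $\sigma_{W_1}$ replaces $\sigma_{W_2}$. Since $L(0)=\sigma^2/2\ge M^{-3}\ge\alpha$, the second term is nonnegative. Our theorem therefore gives both cases with

$$c_1=4,\qquad c_2=1,\qquad c_3=1.$$

Any $c_3\in[1,2)$ is obtained by taking $\alpha^*=M^{-C/(2-c_3)}$.

**Remark 3.1 (The threshold).** Xu et al. write $\alpha^*=\mathrm{polylog}(|1-\delta_w|,\sigma_{W_2},\sigma_{W_1})$. We read this notation as their proof uses it. That proof imposes polynomial conditions such as $\alpha\le(1-\delta_w)\sigma\sigma_{W_2}/4$, and further conditions involving $\|W_i\|$, the dimensions and the draw (their Appendices C and E.3).

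Dependence on the draw, or on a failure probability, is unavoidable. The origin is stationary, so for fixed $\alpha$ and $t$ the draws with $L(t)>L(0)/2$ form a nonempty open set. In our theorem this dependence is polynomial. By Markov's inequality and the bound $\Pr(|\mathcal N(0,1)|\le a)\le a$, the last three entries of (1) are at most $2(\sqrt{rn}+\sqrt{rh})/\varepsilon$ with probability at least $1-\varepsilon$.

**Convention.** From now on, $O(f)$ denotes a quantity of norm at most $M^cf$, where $c$ is an absolute constant independent of $C$. For example, $\alpha T=O(\sqrt\alpha)$. The proofs require finitely many quantities of size $O(\sqrt\alpha)$ to be less than $1$. We take $C$ large enough that $\alpha\le M^{-C}$ guarantees all of these requirements.

### 3.2 Proof Strategy: Reduction to Signal and Noise

Define the *signal* $x=(x_1,x_2)\in\mathbb R^r\times\mathbb R^r$ by

$$x_1=\tfrac12(A_1v+B_1^\top g),\qquad x_2=\tfrac12(A_2g+B_2^\top u),$$

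and the *noise* $y=(\hat A_1,\hat B_1,\hat A_2,\hat B_2)$ by

$$A_1=x_1v^\top+\hat A_1,\quad B_1=gx_1^\top+\hat B_1,\quad A_2=x_2g^\top+\hat A_2,\quad B_2=ux_2^\top+\hat B_2.\tag{2}$$

The noise ranges over the subspace on which $\hat A_1v+\hat B_1^\top g=0$ and $\hat A_2g+\hat B_2^\top u=0$. Hence the splitting is orthogonal:

$$\|\theta\|^2=2\|x_1\|^2+2\|x_2\|^2+\|y\|^2.\tag{3}$$

Put

$$z_i=\|x_i\|,\qquad w_i=s_i+z_i^2,\qquad e=\sigma+s_1s_2-w_1w_2.$$

When $y=0$, the number $w_i$ is the adapted singular value of layer $i$, and $e$ is the residual. Expanding the definition of $e$ gives

$$\sigma=e+w_2z_1^2+s_1z_2^2.\tag{4}$$

At initialization, $x_1=\alpha G_1v/2$ and $x_2=\alpha G_2g/2$, so

$$\frac{\alpha}{2M}\le z_i(0)\le M\alpha,\qquad \|y(0)\|\le M\alpha.\tag{5}$$

**Lemma 3.1 (Reduced dynamics).** *Whenever $e\ge0$, $z_1,z_2\le2M$ and $\|y\|\le1$, we have $L=\frac12e^2+O(\|y\|^2)$ and*

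$$\dot x_1=ew_2x_1+O(\|y\|^2),\qquad \dot x_2=ew_1x_2+O(\|y\|^2),\qquad \frac{d}{dt}\|y\|^2\le2ez_1z_2\|y\|^2+O(\|y\|^3).$$

The proof is in Appendix B. The main point is that the loss has no term linear in $y$. Noise of size $\alpha$ therefore perturbs $\dot x$ only by $O(\alpha^2)$. Over the whole time $T$, this adds up to much less than the initial signal. Thus there is no need to wait for the signal to dominate the noise, and no alignment phase has to be analyzed.

The rest of the argument uses the dynamics only through (5), Lemma 3.1 and the monotonicity of $L$. These are symmetric in the indices $1$ and $2$, so we may assume from now on that $s_1\le s_2=s$.

### 3.3 Proof Strategy: Three Potentials

Define

$$\rho=\sqrt{2\sigma/s_2}\in[1/M,\,2M],\qquad K=2M\big(1+2\rho/\sqrt{s_2}\big)^2=O(1).$$

We follow the trajectory for as long as

$$\|y\|\le K\alpha,\qquad z_2\le\rho,\qquad e\ge\alpha.\tag{6}$$

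By (4), these conditions imply $s_2z_1^2\le\sigma$, so that $z_1\le\rho$ as well. Let

$$\psi=\sqrt{s_2}+z_1+z_2,\qquad H_i=s_i\log z_i+\tfrac12z_i^2.$$

**Lemma 3.2 (Potentials).** *Suppose that $\alpha\le\alpha^*$, $\tau\le T$, and (6) holds on $[0,\tau]$. On this interval, $z_1,z_2>0$ and the following hold.*

1. *Control of the noise:* $\displaystyle\ \frac{d}{dt}\frac{\|y\|^2}{\psi^4}\le O(\alpha^3).$
2. *Conservation across layers:* $\displaystyle\ \frac{d}{dt}(H_2-H_1)=O(\alpha).$
3. *Steady progress:* $\displaystyle\ \frac{d}{dt}\log\frac{z_1^2}{e}\ge\sigma s_2-O(\alpha).$

The proof is in Appendix C. Parts 1 and 2 prevent the first two conditions in (6) from failing. Part 3 forces the trajectory to leave the region (6) before time $T$, so it must leave through $e=\alpha$.

**Interpretation of the Training Time.** The ratio $z_1^2/e$ grows at first because the signal grows, and later because the residual decays. Part 3 thus covers both escape and local convergence. The ratio starts at order $\alpha^2$ and is at most of order $1/\alpha$ under (6). This accounts for three of the four multiples of $\log(1/\alpha)$ in $T$, and the fourth absorbs the constants.

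## 4 CONCLUSION

For a rank-one MF task, the convergence of LoRA from small initialization follows from one expansion of the loss and three scalar estimates. This proves the main theorem of Xu et al. (2025) with absolute constants $c_1,c_2,c_3$, improves its loss bound to order $\alpha^2$, and removes the condition $\delta_w\ne1$. The argument bypasses their intermediate statements on alignment and imbalance. Their separate result on spectral initialization is not treated here.

# Supplementary Materials

## A Proof of Theorem 3.1

We deduce the theorem from Lemmas 3.1 and 3.2, which are proved in Appendices B and C.

By (4) and (5), $e(0)=\sigma-O(\alpha^2)$, and all three inequalities in (6) are strict at $t=0$. Let $\tau$ be the largest time in $[0,T]$ such that (6) holds on $[0,\tau]$. By continuity, at least one of the following occurs:

$$\|y(\tau)\|=K\alpha,\qquad z_2(\tau)=\rho,\qquad \tau=T,\qquad e(\tau)=\alpha.$$

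We exclude the first three by integrating the three parts of Lemma 3.2 over $[0,\tau]$.

**The Noise Does Not Reach $K\alpha$.** Part 1, (5) and $\psi(0)\ge\sqrt{s_2}$ give

$$\frac{\|y(\tau)\|^2}{\psi(\tau)^4}\le\frac{M^2\alpha^2}{s_2^2}+O(\alpha^3T)<\frac{4M^2\alpha^2}{s_2^2}.$$

Since $\psi(\tau)\le\sqrt{s_2}+2\rho$, we obtain $\|y(\tau)\|<K\alpha$.

**The Second Signal Does Not Reach $\rho$.** Suppose that $z_2(\tau)=\rho$. Then (4) gives $s_1\rho^2\le\sigma$, that is, $s_1\le s_2/2$. Using Part 2, $z_i(0)=O(\alpha)$, and $z_1\le\rho$ on $[0,\tau]$, we get

$$s_2\log\frac{\rho}{z_2(0)}=s_1\log\frac{z_1(\tau)}{z_1(0)}+\frac{z_1(\tau)^2-\rho^2}{2}+O(\sqrt\alpha)\le\frac{s_2}{2}\log\frac{\rho}{z_1(0)}+O(\sqrt\alpha).$$

Multiplying by $2/s_2$ and exponentiating yields $\rho\le2z_2(0)^2/z_1(0)$, which is $O(\alpha)$ by (5). This contradicts $\rho\ge1/M$.

**The Time Does Not Reach $T$.** Suppose that $\tau=T$. Since $\exp(\sigma s_2T)=\alpha^{-4}$, Part 3 together with (5) and (6) gives

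$$\frac{\rho^2}{\alpha}\ge\frac{z_1(T)^2}{e(T)}\ge\frac{1}{2\alpha^4}\cdot\frac{z_1(0)^2}{e(0)}\ge\frac{1}{8M^2\sigma\alpha^2}.$$

Thus $1\le8M^2\sigma\rho^2\alpha=O(\alpha)$, a contradiction.

Hence $e(\tau)=\alpha$. By Lemma 3.1, $L(\tau)=\frac12\alpha^2+O(\|y(\tau)\|^2)=O(\alpha^2)$. The loss is non-increasing and $\tau\le T$, so for large enough $C$ we have $L(t)\le M^C\alpha^2\le\alpha$ for all $t\ge T$. ∎

## B Proof of Lemma 3.1

Substitute (2) into the model and write

$$(W_2+B_2A_2)(W_1+B_1A_1)=P_0+P_1+\dots+P_4,$$

where $P_k$ is homogeneous of degree $k$ in $y$. We have $P_0=(W_2+z_2^2ug^\top)(W_1+z_1^2gv^\top)$, so Assumption 2.1 gives $Y_{\rm ft}-P_0=e\,uv^\top$.

Let $Q=I-gg^\top$, $d_1=\hat A_1v=-\hat B_1^\top g$ and $d_2=\hat A_2g=-\hat B_2^\top u$. Separating the components along and orthogonal to $g$, we find

$$\begin{aligned}(W_1+B_1A_1)\,v&=(w_1-\|d_1\|^2)\,g+Q\hat B_1(x_1+d_1),\\ (W_2+B_2A_2)^\top u&=(w_2-\|d_2\|^2)\,g+Q\hat A_2^\top(x_2-d_2).\end{aligned}$$

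The inner product of these two vectors is $\sum_ku^\top P_kv$. Since $Qg=0$, its terms of degree one and two are

$$u^\top P_1v=0,\qquad u^\top P_2v=x_2^\top\hat A_2Q\hat B_1x_1-w_2\|d_1\|^2-w_1\|d_2\|^2\le\tfrac12z_1z_2\|y\|^2,$$

where we used $\|\hat A_2\|\|\hat B_1\|\le\frac12\|y\|^2$.

Now split $L=\frac12\|e\,uv^\top-P_1-\dots-P_4\|_F^2$ into parts $L_0,\dots,L_8$, with $L_k$ homogeneous of degree $k$ in $y$. Since $e\ge0$,

$$L_0=\tfrac12e^2,\qquad L_1=0,\qquad L_2=\tfrac12\|P_1\|_F^2-e\,u^\top P_2v\ge-\tfrac12ez_1z_2\|y\|^2.\tag{7}$$

Crude bounds suffice for everything else. Each $P_k$ is a sum of at most $25$ products of at most four matrices. In each product, $k$ factors are blocks of $y$, and the others are matrices $W_i$ or signal terms from (2), of spectral norm at most $2M$. So for $k\ge1$, both $P_k$ and its derivative along any unit direction in $x$ have Frobenius norm $O(\|y\|^k)$. As $e$ and $\nabla_xe$ are $O(1)$, it follows that $L_k$ and $\nabla_xL_k$ are $O(\|y\|^k)$. In particular, $L=\frac12e^2+O(\|y\|^2)$.

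By (3), GF in these coordinates reads $\dot x_i=-\frac12\nabla_{x_i}L$ and $\dot y=-\nabla_yL$. Therefore

$$\dot x_1=-\tfrac12e\,\nabla_{x_1}e+O(\|y\|^2)=ew_2x_1+O(\|y\|^2),$$

and likewise for $x_2$. Finally, Euler's identity $\langle y,\nabla_yL_k\rangle=kL_k$ and (7) give

$$\frac{d}{dt}\|y\|^2=-2\sum_{k=2}^8kL_k=-4L_2+O(\|y\|^3)\le2ez_1z_2\|y\|^2+O(\|y\|^3).\qquad∎$$

## C Proof of Lemma 3.2

Under (6), Lemma 3.1 applies with $\|y\|=O(\alpha)$. As long as $z_1,z_2>0$, it gives

$$\dot z_1=ew_2z_1+O(\alpha^2),\qquad \dot z_2=ew_1z_2+O(\alpha^2).\tag{8}$$

The leading terms are nonnegative, so (5) implies

$$z_i\ge\frac{\alpha}{2M}-O(\alpha^2T)\ge\frac{\alpha}{4M}.$$

Thus neither $z_i$ can reach zero, and both (8) and this lower bound hold on all of $[0,\tau]$. In particular, an $O(\alpha^2)$ error divided by $z_1$, $z_2$ or $e$ is $O(\alpha)$.

**Part 1.** Add the two equations in (8). Using $w_1\ge z_1^2$ and $s_2+z_2^2\ge\frac12z_2(\sqrt{s_2}+z_2)$, we obtain

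$$\dot\psi\ge ez_1\big(s_2+z_2^2+z_1z_2\big)-O(\alpha^2)\ge\tfrac12ez_1z_2\,\psi-O(\alpha^2).$$

Since $1/\psi=O(1)$, Lemma 3.1 now gives

$$\frac{d}{dt}\frac{\|y\|^2}{\psi^4}\le\frac{\|y\|^2}{\psi^4}\Big(2ez_1z_2-\frac{4\dot\psi}{\psi}\Big)+O(\alpha^3)\le O(\alpha^3).$$

**Part 2.** By (8), $\dot H_i=w_i\dot z_i/z_i=ew_1w_2+O(\alpha)$ for both $i=1$ and $i=2$. Subtracting gives the claim.

**Part 3.** By (8),

$$\dot e=-2w_2z_1\dot z_1-2w_1z_2\dot z_2=-2e\,(w_2^2z_1^2+w_1^2z_2^2)+O(\alpha^2).$$

Using $w_i\ge s_i$ and then (4), we get

$$\begin{aligned}\frac{d}{dt}\log\frac{z_1^2}{e}&=2w_2(e+w_2z_1^2)+2w_1^2z_2^2+O(\alpha)\\&\ge2s_2(\sigma-s_1z_2^2)+2s_1^2z_2^2-O(\alpha)\\&=2\sigma s_2-2s_1(s_2-s_1)z_2^2-O(\alpha).\end{aligned}$$

Since $s_1(s_2-s_1)\le s_2^2/4$ and $z_2^2\le2\sigma/s_2$, the last line is at least $\sigma s_2-O(\alpha)$. ∎
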